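# How Large Must a Dictionary Be? Stable Approximation of Chirps and Edges, and Fourier Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does it cost to go beyond Gabor frames and curvelets? Larger dictionaries are known to approximate smooth chirps and smooth edges with fewer terms. We determine how large they must be when the approximations are *stable*, in the sense that their terms satisfy a mean-square bound. For edges given by $C^s$ graphs, $s>1$, in any dimension, we find the exact order of the best error for every number of terms and every dictionary size. For chirps at fixed accuracy, we find the exact order of the smallest dictionary over the range of sparsities in which polynomial chirplets apply. We also find the exact search depth needed by expansions of edges whose errors and coefficients both decay at the optimal rate. The lower bounds rest on a sharp $L_2$ restriction theorem, proved here, for polynomial phases of any degree in any number of variables. Finally, for stable mean-square approximation of an arbitrary random vector, we show that large-value estimates of this kind are the only obstruction.

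## §1. Introduction

In [5], Candès asks whether the tie between harmonic analysis and approximation theory is more than an accident. He singles out the problem of designing the best dictionary for a given class, and regrets that no general principle is available. He ends by asking whether chirps have a fixed representation which improves on Gabor's. We take up these questions with the size of the dictionary as a parameter.

### 1.1 Which polynomial?

Suppose that each member of a class is to be approximated by $m$ atoms from a fixed list of $K$. If $K$ is unrestricted the problem is empty. The convention of Donoho [11], followed in [5, §9], is to let $K$ grow like some power of $m$.

There are two classical lower bounds. Embedded hypercubes limit the rate of approximation, but feel $K$ only through $\log K$; see [11] and compare [19]. Dimension counting asks for about one atom per pixel. Neither can show that redundancy is needed, let alone how much. Yet the power in question is what separates a fast transform from an exhaustive search.

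### 1.2 Edges

In the plane, curvelets approximate objects with $C^2$ edges to squared error $m^{-2}$, up to logarithms [5,7]. For $C^s$ edges with $s>2$, the rate $m^{-s}$ is reached by bandelets [15] and by surflets [9], the higher-order form of wedgelets [10]. These systems are highly redundant. Schäfer [18] showed that changing the scaling law of curvelets does not break the $m^{-2}$ barrier. That result concerns a particular family of frames, and leaves room for an unrelated dictionary which is both small and efficient.

### 1.3 Chirps

A smooth chirp $A(t)\cos(N\phi(t))$ is captured by about $N^{1/2}$ windowed sinusoids, drawn from a list of about $N$. Chirplets [6] use fewer terms and a longer list. Again, the question is whether the longer list is necessary.

### 1.4 Our claim

Write $n=d-1$, and put
$$D_k=\binom{n+k}{n},\qquad \beta=1+\frac1n\sum_{|\gamma|<s}(s-|\gamma|),\tag{1.1}$$
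where $\gamma$ runs over multi-indices in $n$ variables. Our main result, Theorem 5.1, concerns edges which are $C^s$ graphs in $\mathbb R^d$, $s>1$. The least squared error achievable by stable $m$-term sums from the best dictionary of $K\ge m$ atoms is of exact order
$$\bigl(m\log(2+Km^{-\beta})\bigr)^{-s/n}+\sum_{1\le k<s}m^{-k/d}\Bigl(\frac mK\Bigr)^{1/D_k}.\tag{1.2}$$
The atoms and the selection algorithm are arbitrary. Stability, defined in (5.1), excludes massive cancellation between the terms.

Theorem 4.1 is the corresponding result for stable approximation of chirps. Theorem 6.1 replaces stability by the usual requirement that the coefficients decay at the optimal rate, and shows that $\beta$ is then exactly the degree of the polynomial in Donoho's convention.

The matching dictionaries are essentially the known ones, so the news lies in the lower bounds. These come from a restriction theorem for the Fourier transform, Theorem 3.1. Section 2 explains why an estimate of this kind had to appear.

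### 1.5 Notation

Besides (1.1), we use
$$\sigma_k=\binom{n+k}{n+1}=\frac1n\sum_{|\gamma|\le k}|\gamma|=\frac{kD_k}{n+1}.$$
Throughout, $s>1$ and $k_*=\lceil s\rceil-1$, so that
$$\beta=1+sD_{k_*}/n-\sigma_{k_*}.\tag{1.3}$$
The Hölder ball $\mathcal H^s$ consists of the real functions on $[0,1]^n$ with $|\partial^\gamma\phi|\le1$ for $|\gamma|\le k_*$, and
$$|\partial^\gamma\phi(x)-\partial^\gamma\phi(x')|\le|x-x'|^{s-k_*}\quad\text{for }|\gamma|=k_*.$$
A *random polynomial* of degree $k\le k_*$ has independent coefficients, uniform on $[-c_0,c_0]$. Here $c_0$ is so small that the polynomial always lies in $\frac12\mathcal H^s$. Constants $c,C$ may change from line to line, and never depend on $m$, $K$ or $N$. Unlabelled norms are Hilbert space norms.

## §2. Dictionaries and Large Values

### 2.1 A lower bound

If no single vector correlates with many members of a class, then many atoms are needed.

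**Lemma 2.1.** *Let $g_1,\dots,g_K$ have norm at most one, and let $u$ be a random vector. Suppose that for every outcome there is a sequence $(c_i)$ with at most $m$ nonzero entries such that $\|c\|_{\ell_2}\le B$ and $|\langle\sum c_ig_i,u\rangle|\ge a$. Then for $r\ge2$,*
$$(a/B)^r\le m^{r/2-1}K\sup_{\|g\|\le1}\mathbb E|\langle g,u\rangle|^r.$$

**Proof:** Hölder's inequality gives $a\le Bm^{1/2-1/r}(\sum_{i\le K}|\langle g_i,u\rangle|^r)^{1/r}$. Take $r$th powers and expectations. □

### 2.2 A general principle

This reasoning has a converse. Let $f$ be any random vector in a separable Hilbert space, with $\mathbb E\|f\|^2\le1$. Let $e(m,K)$ be the infimum of
$$\Bigl(\mathbb E\Bigl\|f-\sum_{i\le K}c_ig_i\Bigr\|^2\Bigr)^{1/2}.$$
The infimum is over fixed unit vectors $g_i$, repetitions allowed, and random coefficients with
$$\mathbb E\#\{i:c_i\ne0\}\le m,\qquad \mathbb E\sum|c_i|^2\le1.$$
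The coefficients may depend on $f$ and on auxiliary randomness.

Let $\rho(m,K)$ be the supremum of $|\mathbb E\langle f,u\rangle|$ over random vectors $u$ with $\mathbb E\|u\|^2\le1$ and
$$\mathbb E\bigl(|\langle g,u\rangle|-m^{-1/2}\bigr)_+^2\le1/K\quad\text{for every unit vector }g.\tag{2.1}$$
Condition (2.1) involves no dictionary. It is a large-value estimate for the linear operator $g\mapsto\langle g,u\rangle$.

**Theorem 2.2.** *For all integers $m,K\ge1$ and $L\ge8$,*
$$e(m,K)\ge\rho(Lm,LK)-2L^{-1/2},\qquad e(4Lm,LK)\le\rho(m,K)+3L^{-1/2}.$$

**Proof:** Let $u$ be admissible for $\rho(Lm,LK)$. Split $|\langle g_i,u\rangle|$ at height $(Lm)^{-1/2}$. By Cauchy–Schwarz, each part contributes at most $L^{-1/2}$ to $\mathbb E\sum|c_i||\langle g_i,u\rangle|$. This gives the first inequality.

For the second, let $\mathcal C$ be the convex hull of the random vectors $ag$, where $g$ is a fixed unit vector and $a$ is a random scalar with $\mathbb E|a|\le\sqrt m$ and $\mathbb E|a|^2\le K$. We claim that the root mean square distance $\epsilon$ from $f$ to $\mathcal C$ is at most $\rho(m,K)$.

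Suppose $\epsilon>0$. Projection onto the closure of $\mathcal C$ gives $u$ with $\mathbb E\|u\|^2=1$ and
$$\operatorname{Re}\mathbb E\langle v,u\rangle\le\operatorname{Re}\mathbb E\langle f,u\rangle-\epsilon\le1,\qquad v\in\mathcal C.$$
Since $0\in\mathcal C$, it is enough to verify (2.1). Put $X=\langle g,u\rangle$ and $Y=(|X|-m^{-1/2})_+$, and assume $Y\not\equiv0$. Take $a=\kappa Y\overline X/|X|$, with $\kappa>0$ as large as the two constraints permit. Then
$$1\ge\mathbb E\,aX=m^{-1/2}\,\mathbb E|a|+\kappa\,\mathbb EY^2.$$
So the first constraint is not an equality, and therefore $\kappa^2\mathbb EY^2=K$. Together with $\kappa\mathbb EY^2\le1$, this gives (2.1) and proves the claim.

We finish with Maurey's sampling argument [17], used twice. Let $v=\sum\pi_ja_jg_j\in\mathcal C$. Draw $j_1,\dots,j_{LK}$ independently with law $\pi$, and put $b_i=a_{j_i}/(LK)$. Independently for each $i$, let $c_i=b_i/p_i$ with probability $p_i=\min(1,L\sqrt m\,|b_i|)$, and $c_i=0$ otherwise. Then
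$$\mathbb E\#\{i:c_i\ne0\}\le Lm,\qquad \mathbb E\sum|c_i|^2\le\sum\mathbb E\Bigl(|b_i|^2+\frac{|b_i|}{L\sqrt m}\Bigr)\le\frac2L.$$
Given the $a_j$, the vectors $c_ig_{j_i}$ are independent and their sum has mean $v$. Hence $\mathbb E\|v-\sum c_ig_{j_i}\|^2\le2/L$. By Markov's inequality, for some fixed $j_1,\dots,j_{LK}$ all three bounds hold with an extra factor 4. Letting $v$ approach $f$ as closely as possible completes the proof. □

## §3. Polynomial Phases

Let $\mathcal P_{n,k}$ be the space of real polynomials of degree at most $k$ in $n$ variables, without constant term. It has dimension $D_k-1$, and $dP$ denotes Lebesgue measure on the coefficients.

**Theorem 3.1.** *Let $n,k\ge1$ and $q=2\sigma_k$. For $g\in L_1\cap L_2(\mathbb R^n)$,*
$$\int_{\mathcal P_{n,k}}\Bigl|\int_{\mathbb R^n}g(x)e^{iP(x)}\,dx\Bigr|^q\,dP\le C_{n,k}\|g\|^q.\tag{3.1}$$

This is the adjoint form of the $L_2$ restriction theorem for the manifold $(x^\gamma)_{1\le|\gamma|\le k}$. By scaling, no other exponent is possible.

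The case $k=1$ is Plancherel's theorem, and the case $n=1$ is due to Drury [12]. For quadratic phases see Bak and Lee [2] and Oberlin [16]. Basu, Guo, Zhang and Zorin-Kranich [3] found the sharp integrability exponent for bounded data on the square when $n=2$. We do not know of a previous proof of (3.1) for $n\ge2$ and $k\ge3$. The proof is in the Appendix.

## §4. Beyond Gabor

Consider the chirps $A(x)\cos(N\phi(x))$ on $[0,1]^n$, where $\phi\in\mathcal H^s$, and $A$ is real, bounded by one and 1-Lipschitz. Fix $0<\epsilon<1/2$ and $B\ge1$. A sum $\sum c_ig_i$ of distinct atoms is *stable* if
$$\sum\|c_ig_i\|^2\le B^2.\tag{4.1}$$
Any part of the expansion of such a chirp in a Parseval frame satisfies (4.1), even if the frame is chosen from a library after looking at the chirp.

Let $K(N,m)$ be the least size of a dictionary in which every such chirp has a stable $m$-term approximation with $L_2$ error at most $\epsilon$.

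**Theorem 4.1.** *For $N\ge\pi$, $m\ge1$ and each integer $1\le k<s$,*
$$K(N,m)\ge c\,m^{1-\sigma_k}N^{D_k-1}.\tag{4.2}$$
*Moreover, there is $C_0>1$ such that for $N\ge\pi$ and $C_0N^{n/s}\le m\le N^n$,*
$$K(N,m)\asymp m\prod_{|\gamma|\ge1}\max\bigl(1,Nm^{-|\gamma|/n}\bigr).\tag{4.3}$$
*The constants depend only on $n,s,\epsilon,B$.*

**Proof:** Normalize the atoms. Let $P$ be a random polynomial of degree $k$ without constant term. Both $\cos NP$ and $\sin NP=\cos N(P-\pi/2N)$ are in the class. So the unit vector $u=e^{iNP}$ is within $2\epsilon$ of a $2m$-term sum whose coefficients have $\ell_2$ norm at most $2B$.

By Theorem 3.1, $\mathbb E|\langle g,u\rangle|^{2\sigma_k}\le CN^{1-D_k}$ for unit vectors $g$. Lemma 2.1 with $a=1-2\epsilon$ gives (4.2). Taking the largest $k$ with $Nm^{-k/n}\ge1$ gives the lower bound in (4.3).

For the upper bound, put $J=\lfloor(m/2)^{1/n}\rfloor$ and cut the domain into cubes $Q$ of side $1/J$, with corners $x_Q$. Take the Taylor polynomial of $\phi-\phi(x_Q)$ of degree $k_*$ at $x_Q$. Round the coefficient of $(x-x_Q)^\gamma$ to a multiple of $\eta J^{|\gamma|}/N$, and call the result $p_Q$.

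If $\eta$ is small and $C_0$ is large, the chirp is uniformly within $\epsilon$ of
$$A(x_Q)\cos\bigl(N\phi(x_Q)+Np_Q\bigr)\quad\text{on }Q.$$
This is a combination of $1_Q\cos Np_Q$ and $1_Q\sin Np_Q$, and the resulting sum satisfies (4.1) with $B=1$. The $\gamma$th coefficient takes at most $C\max(1,NJ^{-|\gamma|})$ values, which gives (4.3). □

For signals ($n=1$) with $s>2$, a dictionary of $RN$ atoms therefore needs at least $c\sqrt{N/R}$ stable terms. Thus Gabor's $\sqrt N$ cannot be improved in order at bounded redundancy. For integer $s$, reaching $m=\lceil C_0N^{1/s}\rceil$ takes a dictionary of size $\asymp N^{(s-1)/2+1/s}$.

## §5. Beyond Curvelets

### 5.1 Approximation of edges

Let $d=n+1$ and $\Omega=[0,1]^n\times[-2,2]$. Our objects are
$$f_\phi(x,y)=1_{\{y\le\phi(x)\}},\qquad(x,y)\in\Omega,\quad\phi\in\mathcal H^s.$$
For $g\in L_2(\Omega)$ and $0<h\le1$, put $\Delta_hg(x,y)=g(x,y)-g(x,y+h)$ if $-2\le y\le2-h$, and zero for other $y$. Then $\Delta_hf_\phi$ is the indicator of the strip $\phi-h<y\le\phi$, so $\|\Delta_hf_\phi\|^2=h$.

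Fix $B\ge1$. We call a sum of distinct atoms *stable* if its terms together obey the same bound:
$$\sum_i\|\Delta_h(c_ig_i)\|^2\le B^2h,\qquad0<h\le1.\tag{5.1}$$

Two familiar kinds of approximation are stable for a fixed $B$.

- Any part of the expansion of $f_\phi$ in a bandlimited wavelet or curvelet tight frame. Scale $j$ carries energy $O(2^{-j})$, and its atoms have $\|\Delta_hg\|\le C\min(1,2^jh)$.
- Any sum of uniformly bounded terms whose variations have a bounded sum, since $\|\Delta_hg\|^2\le2h\|g\|_\infty|g|_{BV}$.

Define
$$E(m,K)=\inf_{\#\mathcal D\le K}\ \sup_{\phi\in\mathcal H^s}\ \inf\Bigl\|f_\phi-\sum c_ig_i\Bigr\|^2,$$
where $\mathcal D\subset L_2(\Omega)$, and the last infimum is over stable sums of at most $m$ atoms of $\mathcal D$.

**Theorem 5.1.** *Let $d\ge2$, $s>1$ and $B\ge1$. For all $1\le m\le K$,*
$$E(m,K)\asymp\bigl(m\log(2+Km^{-\beta})\bigr)^{-s/n}+\sum_{1\le k<s}m^{-k/d}\Bigl(\frac mK\Bigr)^{1/D_k},\tag{5.2}$$
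*with constants depending only on $d,s,B$.*

### 5.2 Proof of the lower bound

Fix a real $\psi\in C_0^\infty(\mathbb R)$ which equals $z+1/2$ on $[-2,1]$ and whose moments of order less than $n$ vanish. For a polynomial $P$ and a real function $w$ on $[0,1]^n$ with $|w|\le1$, put
$$u_{P,w}(x,y)=h^{-1/2}\,w(x)\,\psi\Bigl(\frac{y-P(x)}h\Bigr).$$
Then $\|u_{P,w}\|=\|w\|\,\|\psi\|$. Also $\int_{z-1}^z\psi=z$ for $|z|\le1$. Hence, if $|w|,|w'|\le1$ and $P+hw\in\mathcal H^s$,
$$\langle\Delta_hf_{P+hw},u_{P,w'}\rangle=h^{1/2}\int ww'.\tag{5.3}$$

**Lemma 5.2.** *Let $P$ be a random polynomial of degree $k$, $1\le k<s$, and let $q=2\sigma_k$. For $g\in L_2([0,1]^n\times\mathbb R)$,*
$$\mathbb E|\langle g,u_{P,w}\rangle|^q\le Ch^{D_k}\|wg\|^q.$$

**Proof:** Write $P=a+P_0$ with $P_0\in\mathcal P_{n,k}$, and let $\hat g$ be the Fourier transform of $g$ in $y$. Then
$$\langle g,u_{P,w}\rangle=\frac{h^{1/2}}{2\pi}\int e^{i\lambda a}\,\overline{\hat\psi(h\lambda)}\Bigl[\int w(x)\hat g(x,\lambda)e^{i\lambda P_0(x)}dx\Bigr]d\lambda.$$
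Apply Hausdorff–Young in $a$, then Minkowski's inequality, then Theorem 3.1. The $L_q(da\,dP_0)$ norm is at most
$$Ch^{1/2}\Bigl\|\,|\hat\psi(h\lambda)|\,|\lambda|^{-(D_k-1)/q}\,\|w\hat g(\cdot,\lambda)\|\,\Bigr\|_{L_{q'}(d\lambda)}.$$
Now $(D_k-1)/q\le n/2$, so $|\hat\psi(\lambda)||\lambda|^{-(D_k-1)/q}$ is bounded and rapidly decreasing. Since $1/q'=(1/2-1/q)+1/2$, Hölder's inequality bounds the last display by
$$Ch^{1/2+(D_k-1)/q-(1/2-1/q)}\|wg\|=Ch^{D_k/q}\|wg\|.\qquad□$$

We shall also perturb $P$ by random bumps. Fix a nonzero $\chi\in C_0^\infty((0,1)^n)$ with $0\le\chi\le1$, and put $c_1=\|\chi\|^2$. Cut $[0,1]^n$ into $M=J^n$ equal cubes $Q$, and let $\chi_Q$ be the copy of $\chi$ on $Q$.

For signs $\omega_Q$, put $w_\omega=\sum\omega_Q\chi_Q$, so that $\|w_\omega\|^2=c_1$. There is $c_2\in(0,1/2]$ such that $hw_\omega\in\frac12\mathcal H^s$ whenever $h\le c_2J^{-s}$.

**Lemma 5.3.** *Let $h\le c_2J^{-s}$, let $P$ be a random polynomial of degree $k_*$, and let $q=2\sigma_{k_*}$. For $\|g\|\le1$, put $S^2=\sum_Q|\langle g,u_{P,\chi_Q}\rangle|^2$. Then*
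$$\mathbb E\,(M^{1/2}S)^q\le CM^{1-\beta}.\tag{5.4}$$
*If the signs are uniform and independent of each other and of $P$, then for $r\ge q$,*
$$\mathbb E|\langle g,u_{P,w_\omega}\rangle|^r\le(Cr/M)^{r/2}M^{1-\beta},\tag{5.5}$$
*with $C$ independent of $r$.*

**Proof:** Lemma 5.2 and the triangle inequality in $L_{q/2}$ give $\mathbb ES^q\le Ch^{D_{k_*}}$. By (1.3), this implies (5.4). Cauchy–Schwarz on each cube gives $S^2\le C/M$. By Khintchine's inequality, the left side of (5.5) is at most
$$r^{r/2}\,\mathbb ES^r\le r^{r/2}(C/M)^{(r-q)/2}\,\mathbb ES^q.\qquad□$$

Now let $\epsilon^2>E(m,K)$, and take a dictionary achieving error at most $\epsilon$. Put $h=(4\|\psi\|\epsilon/c_1)^2$. The right side of (5.2) is bounded, so we may assume $h\le c_2$.

Let $w$ be either $1$ or $w_\omega$, with $J=\lfloor(c_2/h)^{1/s}\rfloor$. Let $\sum c_ig_i$ be a stable approximation of $f_{P+hw}$ to within $\epsilon$. By (5.3) and $\|\Delta_h\|\le2$,
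$$\Bigl|\Bigl\langle\sum c_i\Delta_hg_i,u_{P,w}\Bigr\rangle\Bigr|\ge c_1h^{1/2}-2\epsilon\|\psi\|=\tfrac12c_1h^{1/2}.$$
Normalize the nonzero vectors $\Delta_hg_i$. By (5.1), the new coefficients have $\ell_2$ norm at most $Bh^{1/2}$. Lemma 2.1 yields
$$(c_1/2B)^r\le m^{r/2-1}K\sup_{\|g\|\le1}\mathbb E|\langle g,u_{P,w}\rangle|^r.\tag{5.6}$$

First take $w=1$, $P$ of degree $k$, and $r=2\sigma_k$. Since $\sigma_k/D_k=k/d$, Lemma 5.2 gives
$$h\ge c\,(B^2m)^{-k/d}(m/K)^{1/D_k},\tag{5.7}$$
with $c$ independent of $B$.

Next take $w=w_\omega$ and $P$ of degree $k_*$. By (5.5) and (5.6), there is $C_1\ge1$ such that
$$1\le(C_1rm/M)^{r/2}\,(K/m)\,M^{1-\beta},\qquad r\ge q.$$
Put $r=M/(eC_1m)$. If $r<q$, then $M\le Cm$. If $r\ge q$, then $M\ge m$ and $e^{r/2}\le Km^{-\beta}$. In both cases
$$M\le Cm\log(2+Km^{-\beta}).$$
Since $h\asymp M^{-s/n}$ and $h\asymp\epsilon^2$, this and (5.7) prove the lower bound in (5.2).

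### 5.3 Proof of the upper bound

We partition and quantize, in the spirit of [9]. Let $\delta_0$ be the right side of (5.2), and put $\delta=\Lambda\delta_0$ with $\Lambda$ large. The constants $C,C_2$ below do not depend on $\Lambda$. If $\delta\ge1$, the empty sum will do. Otherwise, cut $[0,1]^n$ into at most $m$ cubes of side
$$\ell=\lfloor\min(m^{1/n},\delta^{-1})\rfloor^{-1}\ge\delta.$$

On each cube, write $\phi$ as its Taylor polynomial of degree $k_*$ plus a remainder. Round the $\gamma$th coefficient to a multiple of $\delta\ell^{-|\gamma|}$. Rescaled to the unit cube, the remainder lies in $C\ell^s\mathcal H^s$. By the Kolmogorov–Tikhomirov theorem [14], $\mathcal H^s$ has a uniform $\eta$-net with at most $\exp(C\eta^{-n/s})$ elements.

We thus get a uniform $C\delta$-net for the restrictions of $\mathcal H^s$ to each cube $Q$, and we truncate its members $p$ to $[-1,1]$. The atoms are the functions $1_Q(x)1_{\{y\le p(x)\}}$. One atom per cube approximates $f_\phi$ with squared error at most $C\delta$, and (5.1) holds with $B=1$.

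The number $T$ of atoms satisfies
$$T\le C\exp(C\ell^n\delta^{-n/s})\,\ell^{-n}\prod_{|\gamma|<s}\max(1,\ell^{|\gamma|}/\delta).$$
The product equals $\ell^{n\sigma_k}\delta^{-D_k}$, where $k\ge1$ is the largest integer below $s$ with $\ell^k\ge\delta$. We check that $T\le K$ in three cases.

- If $\delta>m^{-1/n}$, then $\ell\le2\delta$ and $T\le C\delta^{-d}$. The term $k=1$ of (5.2) is $K^{-1/d}$, so $T\le CK/\Lambda$.
- If $m^{-s/n}\le\delta\le m^{-1/n}$, then $\ell\asymp m^{-1/n}$ and $T\le Cm^{1-\sigma_k}\delta^{-D_k}$. By the $k$th term of (5.2), $T\le CK/\Lambda$.
- If $\delta<m^{-s/n}$, then $\ell\asymp m^{-1/n}$ and $k=k_*$. Put $L=m^{-1}\delta^{-n/s}>1$. By (1.3), $T\le e^{C_2L}m^\beta$. The first term of (5.2) gives $2+Km^{-\beta}\ge\exp(\Lambda^{n/s}L)$. So $T\le K$ once $\Lambda^{n/s}\ge C_2+2$.

This finishes the proof of Theorem 5.1. □

### 5.4 Significance

In the plane, (5.2) reads
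$$E(m,K)\asymp\bigl(m\log(2+Km^{-\beta})\bigr)^{-s}+K^{-1/2}+m^{-2/3}K^{-1/3}+m^{-5/4}K^{-1/4}+\cdots,$$
with one term for each integer $1\le k<s$. The first term refines the hypercube bound, and the second is dimension counting. The remaining terms are invisible to both arguments.

Suppose $s>2$. Squared error $E$ corresponds to pixels of side $E$. If a dictionary has boundedly many atoms per pixel, $K\le CE^{-d}$, then the term $k=2$ forces $E\ge cm^{-2/n}$. So the curvelet rate is a barrier for stable approximation from any such dictionary, whether or not it is a frame. At the other end, $E(m,K)=O(m^{-s/n})$ if and only if $K\ge cm^\beta$ for some $c>0$.

## §6. The Depth of Search

Optimal sparsity is usually expressed by the decay of coefficients, as in [5, §12]. In that language, (5.1) can be dispensed with.

Say that a sequence $(g_i)$ of unit vectors in $L_2(\Omega)$ is *optimally sparse at depth $b$* if the following holds. For every $0<\alpha<s/2n$ there is $C$ such that each $f_\phi$, $\phi\in\mathcal H^s$, has an expansion $\sum_lc_lg_{i_l}$ with
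$$i_l\le Cl^b,\qquad|c_l|\le Cl^{-\alpha-1/2},\qquad\Bigl\|f_\phi-\sum_{l\le m}c_lg_{i_l}\Bigr\|\le Cm^{-\alpha}\tag{6.1}$$
for all $l,m\ge1$.

**Theorem 6.1.** *Let $d\ge2$, $s>1$ and $b\ge1$. There is a sequence which is optimally sparse at depth $b$ if and only if $b\ge\beta$.*

In the plane, for integer $s$, the critical depth is $1+s(s+1)/2$. It equals $4,7,11$ for $s=2,3,4$.

**Proof:** *Sufficiency.* For a dyadic cube $Q$ of side $2^{-j}$, take the Taylor polynomial of $\phi$ of degree $k_*$ at the corner of $Q$. Round its $\gamma$th coefficient to a multiple of $2^{-j(s-|\gamma|)}$, and call the result $p_Q$. There are $O(2^{jn(\beta-1)})$ possibilities, and $|\phi-p_Q|\le C2^{-js}$ on $Q$.

If $Q'$ is the parent of $Q$, then $|p_Q-p_{Q'}|\le C2^{-js}$ on $Q$. By equivalence of norms on polynomials, $p_{Q'}$ determines $p_Q$ up to $O(1)$ choices. So level $j$ has $O(2^{jn\beta})$ possible functions
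$$1_Q\,\bigl(1_{\{y\le p_Q\}}-1_{\{y\le p_{Q'}\}}\bigr),$$
where the second indicator is omitted for $j=0$. Each has norm $O(2^{-j(n+s)/2})$.

Normalize these functions, replacing any zero function by an arbitrary unit vector, and list them by level. The telescoping expansion of $f_\phi$ has $2^{jn}$ terms at level $j$, with disjoint supports. It satisfies (6.1) with $b=\beta$ and $\alpha=s/2n$.

*Necessity.* Suppose that $b<\beta$. In the notation of Lemma 5.3, let $J\to\infty$ and $h=c_2J^{-s}$. Define $T_P:L_2(\Omega)\to\mathbb C^M$ by
$$T_Pg=\bigl(M^{1/2}\langle\Delta_hg,u_{P,\chi_Q}\rangle\bigr)_Q.$$
Then $\|T_P\|\le C$, and (5.3) and (5.4) give
$$T_Pf_{P+hw_\omega}=c_1h^{1/2}M^{-1/2}\omega,\qquad\mathbb E\|T_Pg_i\|^q\le CM^{1-\beta}.\tag{6.2}$$

Put $\kappa=(\beta-b)/2q$. For a small fixed $\eta>0$, let $m_\pm=\lceil M^{1\pm\eta}\rceil$ and $\alpha=s/(n(2+\eta))$. By (6.1), the first $m_+$ terms approximate each $f_\phi$ to within $o(h^{1/2})$. They use only indices $i\le K$, where $K\asymp m_+^b$.

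Call $i\le K$ *heavy* if $\|T_Pg_i\|>M^{-\kappa}$. The expected number of heavy indices is at most $CKM^{1-\beta+q\kappa}$. This is at most $m_-$ if $\eta$ is small and $M$ is large. Fix a polynomial $P$ with at most $m_-$ heavy indices.

For any $\omega$, expand $f_{P+hw_\omega}$ as in (6.1). Consider the terms with $m_-<l\le m_+$ whose index is not heavy. Their coefficients have $\ell_1$ norm at most
$$Cm_+m_-^{-\alpha-1/2}\le Ch^{1/2}M^{1/2+O(\eta)}.$$
Maurey's lemma [17] states that a combination of vectors of norm at most $R$, with coefficients of $\ell_1$ norm $A$, is within $ARm^{-1/2}$ of a combination of $m$ of them. So the image under $T_P$ of the sum of these terms is within
$$Ch^{1/2}M^{-\kappa+O(\eta)}=o(h^{1/2})$$
of a combination of $m_-$ vectors $T_Pg_i$, provided $\eta$ is small.

Add back the heavy indices and the first $m_-$ terms. By (6.2), every vector $M^{-1/2}\omega$ lies within $o(1)$ of the span of at most $3m_-$ of the vectors $T_Pg_1,\dots,T_Pg_K$.

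There are $e^{o(M)}$ such spans, and the unit sphere of each has a $1/4$-net of size $e^{o(M)}$. So there is a set of $e^{o(M)}$ unit vectors such that every $M^{-1/2}\omega$ has inner product at least $1/2$ in modulus with one of them. By Hoeffding's inequality, a single unit vector accounts for at most a fraction $Ce^{-cM}$ of all $\omega$. This is a contradiction. □

## §7. Discussion

### 7.1 The tie

Theorem 2.2 identifies the design of stable dictionaries, in the mean-square setting, with large-value estimates for linear operators. For chirps and edges the operator is an adjoint restriction operator. The functions which show that (3.1) is sharp are indicators of cubes times polynomial phases, and these are the chirplets that make up the optimal dictionary.

### 7.2 What is not proved

All our lower bounds restrict the size of the terms, through (4.1), (5.1) or (6.1). By (5.7), the power-law terms of (5.2) keep their exponents if $B=m^{o(1)}$. We do not know whether they survive with arbitrary coefficients.

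In that generality, a dictionary is a linear data structure: one stores $K$ inner products and answers each query from $m$ of them. Strong lower bounds for explicit problems of this kind are tied to matrix rigidity [13]. For geometric searching in models without subtraction, related trade-offs between space and time were proved by Afshani and Cheng [1].

## §8. Appendix

### 8.1 Two classical inequalities

*Drury's theorem* [12]. Let $k\ge2$, $\tau=k(k+1)/2$, $q>\tau+1$ and $1/p=1-\tau/q$. Then
$$\int_{\mathcal P_{1,k}}\Bigl|\int_{\mathbb R}F(t)e^{iP(t)}dt\Bigr|^qdP\le C\|F\|_p^q.\tag{8.1}$$

*The logarithmic Hardy–Littlewood–Sobolev inequality* [4,8]. Let $T,T'$ be independent real random variables with the same bounded, compactly supported density $\varrho$. Put $H=-\int\varrho\log\varrho$. Then, with an absolute constant $C$,
$$\mathbb E\log|T-T'|\ge H-C.\tag{8.2}$$

### 8.2 Proof of Theorem 3.1

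We use induction on $n$, for all $k$ at once. The case $k=1$ is Plancherel's theorem, and the case $n=1$, $k\ge2$ is (8.1) with $p=2$.

Let $n,k\ge2$, and write $\sigma=\sigma_k$. Then $q=2\sigma\ge2\tau>\tau+1$. Define $p$ as in (8.1), so that $q/p=2\sigma-\tau$. By approximation and Fatou's lemma, we may assume that $g$ is bounded and compactly supported, with $\|g\|=1$.

*Step 1: slicing.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and
$$P(t,y)=P_0(t)+\sum_{1\le|\gamma|\le k}P_\gamma(t)y^\gamma,\qquad\deg P_\gamma\le k-|\gamma|.$$
Let $P'=(P_\gamma)_{\gamma\ne0}$, and put
$$F(t,P')=\int g(t,y)\exp\Bigl(i\sum_{\gamma\ne0}P_\gamma(t)y^\gamma\Bigr)dy,\qquad G(t)=\|g(t,\cdot)\|.$$
Thus $G^2$ is a probability density. Integrating in $P_0$ by (8.1), we are reduced to proving
$$\int\|F(\cdot,P')\|_p^q\,dP'\le C.\tag{8.3}$$

*Step 2: several slices at once.* Fix distinct $t_0,\dots,t_{k-1}$. The values
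$$v_{i,\gamma}=P_\gamma(t_i),\qquad1\le|\gamma|\le k-i,$$
are linear coordinates for $P'$. The Jacobian is a product of Vandermonde determinants,
$$W(\mathbf t)=\prod_{1\le|\gamma|\le k}\ \prod_{0\le i<j\le k-|\gamma|}|t_i-t_j|.$$
The number of factors is the sum of $j$ over the monomials $t^jy^\gamma$ of degree at most $k$ with $\gamma\ne0$. By symmetry, the same sum over all monomials is $\sigma$. Hence $W$ has $\sigma-\tau$ factors.

Group the coordinates into blocks $v_i=(v_{i,\gamma})_\gamma$. If $|\gamma|>k-i$, then $P_\gamma$ is determined by $v_0,\dots,v_{i-1}$. So $F(t_i,P')$ depends only on $v_0,\dots,v_i$. As a function of $v_i$, it is the inner integral of (3.1), in $n-1$ variables and degree $k-i$, for a function of modulus $|g(t_i,\cdot)|$. The corresponding exponents are
$$q_i=2\binom{n-1+k-i}{n},\qquad\text{and}\qquad\sum_{i=0}^{k-1}q_i=q.$$
Integrate in $v_{k-1},\dots,v_0$, in this order, using the induction hypothesis each time. We get
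$$W(\mathbf t)\int\prod_i|F(t_i,P')|^{q_i}\,dP'\le C\prod_iG(t_i)^{q_i}.$$
Consequently $\int I(P')\,dP'\le C$, where
$$I(P')=\int_{\{G>0\}^k}W(\mathbf t)\prod_i\Bigl(\frac{|F(t_i,P')|}{G(t_i)}\Bigr)^{q_i}G(t_i)^2\,d\mathbf t.$$

*Step 3: a pointwise bound.* It remains to show that $\|F(\cdot,P')\|_p^q\le CI(P')$. Fix $P'$ with $F=F(\cdot,P')\ne0$. Let $T,T_0,\dots,T_{k-1}$ be independent, with density $\varrho=|F|^p/\|F\|_p^p$. Put
$$H=-\mathbb E\log\varrho(T),\qquad R=\mathbb E\log\frac{\varrho(T)}{G(T)^2}.$$
Both are finite, because $G$ is bounded and compactly supported and $|F|$ is at most a multiple of $G$. Also $R\ge0$, since it is a relative entropy. From the definitions,
$$q\,\mathbb E\log|F(T)|=q\log\|F\|_p-(2\sigma-\tau)H,\qquad-q\,\mathbb E\log G(T)=\sigma(H+R).$$
Restrict the integral defining $I$ to $\{\varrho>0\}^k$, write it as an expectation, and apply Jensen's inequality. With (8.2) for each factor of $W$,
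$$\begin{aligned}
\log I&\ge\mathbb E\log W(T_0,\dots,T_{k-1})+q\,\mathbb E\log\frac{|F(T)|}{G(T)}-kR\\
&\ge(\sigma-\tau)(H-C)+q\log\|F\|_p-(2\sigma-\tau)H+\sigma(H+R)-kR\\
&=q\log\|F\|_p+(\sigma-k)R-C(\sigma-\tau).
\end{aligned}$$
The entropy $H$ has cancelled, and $\sigma\ge k$. This proves (8.3), and the theorem. □
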